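# Convergence of non-coercive penalty trajectories for non-convex analytic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the global minimizers of the smoothed exact penalty functions of Gonzaga and Castillo as the smoothing parameter tends to zero. The problems are non-convex with a bounded relaxed feasible set, and the weights are large enough for exactness. If the active gradients are linearly independent at the optimal solutions, then the minimizers accumulate at solutions whose multipliers have least entropy.

Our main result concerns analytic problems which also satisfy strict complementarity, and penalties $\theta$ with a positive Lipschitz derivative. We find a necessary and sufficient condition on the tail of $\theta'$ for the sets of minimizers to converge, for all these problems and almost all weights and scales of the constraints. No second order condition is used. For the usual penalties, convergence of these sets needs neither linear independence nor strict complementarity.

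## 1 Introduction

We are concerned with the problem

$$(P)\qquad \text{minimize } f_0(x)\quad\text{subject to } f_i(x)\le 0,\quad i=1,\dots,m,$$

where the functions $f_i:\mathbb R^n\to\mathbb R$ are of class $C^1$ and need not be convex. Gonzaga and Castillo [11] solve it with a smooth approximation $\theta$ of the exact penalty $t^+=\max\{0,t\}$. We give each constraint its own weight $\beta_i$ and its own precision $r/a_i$, and write the penalized function as

$$F_r(x)=f_0(x)+\sum_{i=1}^m\beta_i\,\frac r{a_i}\,\theta\Big(\frac{a_if_i(x)}r\Big).\tag{1}$$

Their algorithm computes a global minimizer $x^k$ of (1), halves $r$, and doubles $\beta$ if $x^k$ is infeasible. Under the Mangasarian-Fromovitz condition they prove that $\beta$ is eventually constant and that the iterates accumulate at optimal solutions.

When there are several optimal solutions, one wants to know whether the sequence converges, and to which of them. For convex problems, Cominetti [5] gives conditions under which the limit is a point called the $\theta$-center. The paper [11] ends by pointing out the lack of any such result for non-convex problems. This is the question treated here.

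Let $S_r$ be the set of minimizers of (1). We call $r\mapsto S_r$ the *trajectory*. Under the boundedness and exactness hypotheses of Sect. 2, we prove the following.

- If the active gradients are independent at the optimal solutions, then the trajectory accumulates only at solutions which minimize an entropy of their multipliers (Theorem 3.1).
- If the data are analytic and $\theta$ is tame, as are all the examples in [11], then $S_r$ converges (Theorem 4.2).
- Let $\theta'$ be positive and Lipschitz, and otherwise arbitrary. Consider the analytic problems with independent active gradients and strict complementarity at the optimal solutions. Then $S_r$ converges for all these problems and almost all $(\beta,a)$ **if and only if** the monomials
$$r^{n_0}\,\theta'(-s_1/r)^{n_1}\cdots\theta'(-s_N/r)^{n_N},\qquad n_j\in\mathbb Z,$$
have limits in $[0,\infty]$ as $r\to0^+$, for every $N$ and almost all $s>0$. This is our main result (Theorem 5.5). Theorem 6.1 describes the limit.

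When $\theta'>0$, the constraint functions are constant on these limit sets for almost all parameters. The limit is then a single point if the constraints separate the optimal solutions, for instance if they include a bound on each variable.

**Comparison with other works.** The convex theory is due to Cominetti and San Martín [6], Auslender, Cominetti and Haddou [2], Cominetti [5] and Champion [4]. Gilbert, Gonzaga and Karas [10] show that central paths may fail to converge for convex $C^\infty$ data. Abernethy, Schapire and Syed [1] show that minimizers of an exponential loss need not approach the lexicographic optimum.

In a convex problem all optimal solutions have the same multipliers, so our entropy criterion selects nothing there. Its proof is close to that of the formula of Gauvin and Dubeau [9] for the directional derivative of the optimal value.

Graña Drummond and Peterzil [12] use o-minimality to prove convergence of central paths, and Theorem 4.2 is a direct application of the same idea. That method does not reach the general penalties of [11], which are arbitrary convex functions with prescribed asymptotic slopes. For these we use a different argument. We classify the tails in the manner of Karamata and de Haan [3], and then use Brouwer's theorem to compare the problem with a tame model.

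Sect. 2 fixes the hypotheses and Sect. 3 introduces the entropy. Tame penalties are treated in Sect. 4 and general ones in Sect. 5. In Sect. 6 we describe the limit and return to the algorithm.

## 2 Problem and penalty trajectories

Let $\Omega_\epsilon=\{x\mid f_i(x)\le\epsilon,\ i=1,\dots,m\}$. Denote by $v$ the optimal value, by $S$ the optimal set, and by $I(x)$ the set of constraints active at $x$. The following hypotheses hold throughout.

(H1) $\Omega_0\neq\emptyset$, and $\Omega_\epsilon$ is bounded for some $\epsilon>0$, which we now fix.

(H2) The set $B=\{\beta>0\mid f_0+\sum_i\beta_if_i^+\ge v\text{ on }\mathbb R^n\}$ is nonempty.

The set $B$ is convex and has interior points. We call $(\beta,a)$ *admissible* if $\beta\in\operatorname{int}B$ and $a>0$. The problem is *regular* if it also satisfies the next two hypotheses.

(H3) At each $x\in S$ the gradients $\nabla f_i(x)$, $i\in I(x)$, are linearly independent. The multiplier vector is then unique, and we denote it by $\mu(x)$.

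(H4) $\mu_i(x)>0$ for $x\in S$ and $i\in I(x)$.

Regularity involves no second derivatives, and $S$ may be singular or disconnected. Convergence of compact sets always refers to the Hausdorff distance $d_H$.

**Penalty functions.** As in [11], $\theta:\mathbb R\to\mathbb R_+$ is convex and differentiable, with

$$\theta'(0)>0,\qquad\lim_{t\to-\infty}\theta(t)=0,\qquad\lim_{t\to+\infty}\theta(t)/t=1 .$$

Its *tail* is the nonincreasing function $g(t)=\theta'(-t)$, which is integrable on $(0,\infty)$. The softplus penalty $\log(1+e^t)$ has $g(t)\sim e^{-t}$. The hyperbolic penalty $(t+\sqrt{t^2+4})/2$ has $g(t)\sim t^{-2}$.

**Remark.** If the weights in the algorithm stop growing at $\beta$, then $\beta\in B$. Indeed, the later iterates are feasible, so $F_{r_k}(x)\ge F_{r_k}(x^k)\ge v$ for all $x$, and we may let $k\to\infty$. Thus (H2) holds in the setting of [11].

**Lemma 2.1** *Let $(\beta,a)$ be admissible. There is $C$ such that, for small $r$, the set $S_r$ is nonempty, compact and contained in $\Omega_{Cr}$, and $|\min F_r-v|\le Cr$. All accumulation points of the trajectory belong to $S$.*

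*Proof.* Choose $\kappa>0$ with $(1-2\kappa)\beta\in B$. Since $\theta(t)\ge(1-\kappa)t^+-C_1$ for some $C_1$, we have

$$F_r(x)\ge v+\kappa\sum_i\beta_if_i(x)^+-C_2r .$$

On $S$ we have $F_r\le v+C_3r$. Hence the level set $\{F_r\le v+C_3r\}$ is nonempty and lies in some $\Omega_{Cr}$, which is compact for small $r$. The last assertion follows from $f_0\le F_r$. □

We shall use the following well known fact several times.

**Fact 2.2** *Let $\varphi_0,\dots,\varphi_k$ be real functions on a set, and let $\inf(\varphi_0+\sum_j b_j\varphi_j)$ be finite for $b$ in an open set. For almost all such $b$, the vector $(\varphi_1,\dots,\varphi_k)$ has the same value at all minimizers.*

*Proof.* The infimum is concave in $b$, hence differentiable almost everywhere. The value of this vector at any minimizer is a supergradient. □

## 3 The entropy of the multipliers

Assume (H3). For $x\in S$ and $t\in\mathbb R^{I(x)}$ define

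$$\Psi(x,t)=\sum_{i\in I(x)}\frac{\beta_i\theta(t_i)-\mu_i(x)t_i}{a_i},\qquad E(x)=\inf_t\Psi(x,t)=-\sum_{i=1}^m\frac{\beta_i}{a_i}\,\theta^*\Big(\frac{\mu_i(x)}{\beta_i}\Big),$$

where $\theta^*$ is the convex conjugate. We call $E$ the *entropy*, because for the softplus penalty $-\theta^*(p)=-p\log p-(1-p)\log(1-p)$.

**Theorem 3.1** *Assume (H3) and let $(\beta,a)$ be admissible. Then every accumulation point of the trajectory minimizes $E$ on $S$, and $\min F_r=v+r\min_SE+o(r)$.*

*Proof.* Given $x\in S$ and $t\in\mathbb R^{I(x)}$, choose $d$ with $\nabla f_i(x)^Td=t_i/a_i$ for $i\in I(x)$. Then $F_r(x+rd)=v+r\Psi(x,t)+o(r)$, and so

$$\limsup_{r\to0}\ (\min F_r-v)/r\le\inf_SE.\tag{2}$$

Now let $r_k\to0$ and $x^k\in S_{r_k}$, with $x^k\to\bar x$. Set $t_i^k=a_if_i(x^k)/r_k$ and $I_+=\{i\mid\mu_i(\bar x)>0\}$. From $\nabla F_{r_k}(x^k)=0$ and (H3) we obtain $\beta_i\theta'(t_i^k)\to\mu_i(\bar x)$. Hence $t_i^k$ is bounded below for $i\in I_+$. By Lemma 2.1, it is bounded above for all $i$.

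Complete the functions $f_i$, $i\in I(\bar x)$, to a system of local coordinates at $\bar x$. Let $\hat x^k$ be obtained from $x^k$ by setting to zero the coordinates $f_i$ with $i\in I_+$ or $f_i(x^k)>0$. For large $k$ this point is feasible, and $\hat x^k-x^k=O(r_k)$. Therefore

$$v\le f_0(\hat x^k)=f_0(x^k)+\sum_{i\in I_+}\mu_i(\bar x)f_i(x^k)+o(r_k).$$

As $\theta\ge0$, it follows that

$$\frac{F_{r_k}(x^k)-v}{r_k}\ge\sum_{i\in I_+}\frac{\beta_i\theta(t^k_i)-\mu_i(\bar x)t^k_i}{a_i}+o(1)\ge E(\bar x)+o(1).\tag{3}$$

Both assertions follow from (2) and (3). □

**An example.** Minimize $-(2+x_1)x_2$ subject to $x_2\le0$ and $x_1^2+x_2^2-1\le0$. Here $S=[-1,1]\times\{0\}$ and $\mu(x)=(2+x_1,0)$. For the softplus penalty and large weights, $E$ increases with $x_1$, so the trajectory converges to the endpoint $(-1,0)$. The convex objective $-2x_2$ has the same optimal set, and leads to the midpoint.

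For a regular problem $\mu(\cdot)$ is continuous on $S$, and so $I(\cdot)$ is locally constant on $S$. The sets $S_I=\{x\in S\mid I(x)=I\}$ are therefore compact. Fix $\delta>0$ such that $f_j(x)\le-2\delta$ whenever $x\in S$ and $j\notin I(x)$.

**Lemma 3.2** *Let the problem be regular and $\theta'>0$. For almost all admissible $(\beta,a)$ there are an index set $I$ and $\tau^*\in\mathbb R^I$ such that:*

*(i) $f_I(x)/r\to\tau^*$ uniformly for $x\in S_r$, and $f_j\le-\delta$ on $S_r$ for $j\notin I$ and small $r$.*

*(ii) The vector $(\beta_i\theta'(a_i\tau_i^*))_{i\in I}$ is the only maximizer of $\mu^T\tau^*$ on $M_I=\{\mu_I(x)\mid x\in S_I\}$.*

*Proof.* By (H4), (2) and (3), every accumulation point of $(x^k,t^k_{I(\bar x)})$ in the preceding proof minimizes $\Psi$ jointly in $(x,t)$.

The function $\Psi$ is linear in the parameters $\beta_i/a_i$ and $1/a_i$. The coefficient of $\beta_i/a_i$ is $\theta(t_i)$ if $i\in I(x)$, and zero otherwise. Since $\theta$ is positive and strictly increasing, Fact 2.2 shows that for almost all parameters all minimizers have the same $I$ and the same $t=t^*$. This gives (i), with $\tau_i^*=t_i^*/a_i$.

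If $x\in S_I$ maximizes $\mu_I(x)^T\tau^*$, then $(x,t^*)$ minimizes $\Psi$. Differentiating in $t$ gives $\mu_i(x)=\beta_i\theta'(t_i^*)$, which proves (ii). □

## 4 Tame penalties

We use two o-minimal structures; see [7] for their basic properties. The first consists of the globally subanalytic sets, which we call simply *subanalytic*. It contains the semialgebraic sets and the graphs of analytic functions restricted to compact boxes.

The second is its Pfaffian closure [14], whose sets and functions we call *tame*. It also contains $\exp$, $\log$, and the primitives of continuous tame functions of one variable.

Each structure is closed under first order definitions and admits $C^1$ cell decompositions. Its functions of one variable have one-sided limits in $[-\infty,\infty]$, and its nonempty sets satisfy $\dim(\overline Z\setminus Z)<\dim Z$. A subset of $\mathbb R^d$ is *thin* if it is a countable union of tame sets of dimension less than $d$. Thin sets have measure zero.

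**Lemma 4.1** *Let $\mathcal P\subset\mathbb R^d$ be open and tame. Let $X(p,r)$, for $p\in\mathcal P$ and $r>0$, be a tame family of compact subsets of a fixed ball, nonempty for $(p,r)$ near $\mathcal P\times\{0\}$. Let $Z\subset\mathcal P\times(0,\infty)$ be tame with empty interior.*

*Then $X(p)=\lim_{r\to0}X(p,r)$ exists for every $p$. For $p$ outside a thin set, $(p,0)\notin\overline Z$ and $X(p',r)\to X(p)$ as $(p',r)\to(p,0^+)$.*

*Proof.* The function $\operatorname{dist}(c,X(p,r))$ has a limit as $r\to0$ and is 1-Lipschitz in $c$. The convergence is thus uniform for $c$ in the ball, which gives the first assertion.

Since $\dim Z\le d$, the points $p$ with $(p,0)\in\overline Z$ form a set of dimension less than $d$. The same applies to the boundary in $\mathcal P\times(0,\infty)$ of each set $\{(p,r)\mid\operatorname{dist}(c,X(p,r))<q\}$, with $c$ and $q$ rational. So, for $p$ outside a thin set, each of these inequalities either holds for all $(p',r)$ near $(p,0)$ or fails for all of them. Hence the distance functions have joint limits at $(p,0^+)$. □

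**Theorem 4.2** *Let the $f_i$ be analytic and $\theta$ tame. For every admissible $(\beta,a)$, $S_r$ converges to a compact set $S^*\subset S$. If $\theta'>0$, then for almost all admissible $(\beta,a)$ the functions $f_i$ are constant on $S^*$.*

*Proof.* Let $p=(\beta,a)$ and $X(p,r)=\operatorname{argmin}_{\Omega_\epsilon}F_r$. For admissible $p$ and small $r$ this set is $S_r$, so Lemma 4.1 gives the limit. If $\theta'>0$, let $Z$ be the set of pairs $(p,r)$ for which some $f_i$, $i\ge1$, is not constant on $X(p,r)$. It has empty interior by Fact 2.2, and Lemma 4.1 applies again. □

## 5 General penalties

In this section $\theta'$ is positive and Lipschitz, and $\theta$ need not be tame. We study the following condition on its tail.

**(M)** For every $N\ge1$ and almost all $s\in(0,\infty)^N$, each monomial
$$r^{n_0}\prod_{j=1}^Ng(s_j/r)^{n_j},\qquad n_0,\dots,n_N\in\mathbb Z,\tag{4}$$
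has a limit in $[0,\infty]$ as $r\to0^+$.

Every tame $\theta$ satisfies (M). The condition does not restrict $\theta$ on bounded intervals.

**The reference tails.**

**Lemma 5.1** *Assume (M). There is a function $\tilde H$ in one of the lists*

$$\begin{array}{ll}\text{power type:}& qu+c,\quad qu\pm\sqrt u\qquad(q\ge1,\ c\in\mathbb R),\\ \text{rapid type:}& u^{3/2},\quad\omega u^2/2,\quad u^3,\quad e^{\rho u},\quad\exp(e^u)\qquad(\omega,\rho>0),\end{array}$$

*with the following property. For every $N$ and almost all $s$, the monomials (4) have the same limits for $g$ and for $\tilde g(t)=\exp(-\tilde H(\log t))$.*

*Proof.* Set $H(u)=-\log g(e^u)$ and $D_\sigma(u)=H(u+\sigma)-H(u)$. The function $H$ is nondecreasing and tends to $\infty$. Condition (M) says that for almost all $(\sigma_j)$ each form

$$L(u)=n_0u+\sum_jn_jH(u+\sigma_j)$$

with integer coefficients has a limit in $[-\infty,\infty]$ as $u\to\infty$. A common translation of the $\sigma_j$ preserves this property, so one of them may be fixed at $0$. Write $\bar n=\sum_{j\ge1}n_j$. We begin with two observations.

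(a) If $L$ and $L'$ are forms built on such a tuple $(\sigma_j)$ and $L'\to\infty$, then $L/L'$ has a limit. Otherwise, a rational $k/l$ strictly between its lower and upper limits would give a form $lL-kL'$ with no limit.

(b) Let $G$ be nondecreasing, and let $G(u+\sigma)-G(u)$ have a limit $k(\sigma)\in[0,\infty]$ for almost all $\sigma>0$. The limit at $l\sigma$ is $lk(\sigma)$ for $l\in\mathbb N$. By monotonicity, $k(\sigma)/\sigma$ is a constant $q\in[0,\infty]$, the limit is $q\sigma$ for every $\sigma>0$, and $G(u)/u\to q$.

Apply (b) to $H$, and suppose first that $q<\infty$. Then $q\ge1$, since $g$ is integrable, and

$$L(u)=n_0u+\bar nH(u)+q\sum_j n_j\sigma_j+o(1).$$

If $q$ is irrational, take $\tilde H=qu$. If $q$ is rational, then $H(u)-qu$ has a limit $c\in[-\infty,\infty]$. Take $\tilde H=qu+c$ if $c$ is finite, and $\tilde H=qu\pm\sqrt u$ if $c=\pm\infty$.

Suppose now that $q=\infty$, so that $u=o(H)$. By (a), we may apply (b) to $\log H$, obtaining a constant $\rho\in[0,\infty]$.

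If $\rho=\infty$, the limit of $L$ is decided by the nonzero $n_j$ with largest $\sigma_j$, or by $n_0$ if there is none. Take $\tilde H=\exp(e^u)$.

If $0<\rho<\infty$, then $L=H(u)\big(\sum_{j\ge1} n_je^{\rho\sigma_j}+o(1)\big)$. For almost all $(\sigma_j)$ this sum vanishes only if all its coefficients do. Take $\tilde H=e^{\rho u}$.

It remains to treat $\rho=0$. Put $A=D_\kappa/\kappa$. By (a) and Fubini's theorem we can choose $\kappa>0$ so that $A(u)/u$ has a limit $\omega\in[0,\infty]$ and $D_\sigma/A$ has a limit $k(\sigma)$ for almost all $\sigma>0$. We know that $A\to\infty$, $A=o(H)$ and $H=e^{o(u)}$.

The limit $k(\sigma)$ is finite. Otherwise choose $l$ with $l\kappa\ge\sigma$. For every large $u$, one of $A(u+\kappa),\dots,A(u+l\kappa)$ would exceed $2A(u)$, and $A$ would grow exponentially along a sequence.

Hence $A(u+\sigma)/A(u)=(D_{\sigma+\kappa}-D_\sigma)/(\kappa A)$ has a limit for almost all $\sigma>0$. This limit is $1$, because $A$ tends to infinity and does not grow exponentially. So $D_{l\sigma}/A\to lk(\sigma)$. As in (b), and since $D_\kappa/A=\kappa$, we get $D_\sigma/A\to\sigma$ for all $\sigma>0$. Translating so that all $\sigma_j\ge0$, we obtain

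$$L(u)=\bar nH(u)+n_0u+\Big(\sum_j n_j\sigma_j+o(1)\Big)A(u).$$

For almost all $(\sigma_j)$ the limit of this expression depends on $H$ only through $\omega$. Take $\tilde H=u^{3/2}$, $\omega u^2/2$ or $u^3$, according as $\omega$ is zero, positive and finite, or infinite. □

We use the formula for $\tilde g$ only for large $t$, and extend it by a constant. Then $\tilde g$ is tame, positive, continuous and nonincreasing on $(0,\infty)$.

The next lemma transfers subanalytic statements from $\tilde g$ to $g$. It rests on the preparation theorem [13], in the following form [8]. If $h(u',u_k)$ is a subanalytic function on $\mathbb R^k$, then $\mathbb R^k$ is covered by finitely many subanalytic sets, on each of which

$$h=c(u')\,|u_k-\zeta(u')|^q\,U(u),\tag{5}$$

with $c$ and $\zeta$ subanalytic, $q\in\mathbb Q$, and $1/2<U<2$.

**Lemma 5.2** *Let $\xi(r),\tilde\xi(r)\in(0,\infty)^d$ be such that each monomial in $(r,\xi)$ with integer exponents has a limit in $[0,\infty]$ as $r\to0^+$, the same for both curves. Let $\eta>0$, and let $\mathcal A$ be a subanalytic set which contains all $(r,\xi)$ with $r$ small and $e^{-\eta}\le\xi_l/\tilde\xi_l(r)\le e^\eta$ for all $l$. Then $(r,\xi(r))\in\mathcal A$ for small $r$.*

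*Proof.* The rational exponent vectors of the monomials with a finite positive limit form a subspace of $\mathbb Q^{1+d}$. It does not contain the exponent vector of $r$. Complete a basis of this subspace to a basis of $\mathbb Q^{1+d}$ which includes that vector.

The corresponding monomials are semialgebraic coordinates $(y,u)$ on the positive orthant, and $r$ is one of the components of $u$. Along both curves $y$ tends to the same $\bar y>0$, and each nontrivial monomial in $u$ tends to the same limit, $0$ or $\infty$.

For a small box $Y$ around $\bar y$, the subanalytic set $\{u\mid (y,u)\in\mathcal A\text{ for all }y\in Y\}$ contains $\tilde u(r)$ for small $r$. It is enough to show that it contains $u(r)$. We prove by induction on $k$ two statements about the first $k$ components of $u(r)$ and $\tilde u(r)$.

$(a_k)$ For each subanalytic subset of $\mathbb R^k$, both curves are eventually inside it or both are eventually outside it.

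$(b_k)$ Each subanalytic function on $\mathbb R^k$ either vanishes eventually on both curves, or has eventually the same sign on both and the order of magnitude of the same monomial, with rational exponents.

Both are trivial for $k=0$. Assume them for $k-1$, and let $\zeta(u')$ be subanalytic. By $(b_{k-1})$, the quotient $|\zeta(u')|/u_k$ tends to $0$ on both curves or to $\infty$ on both. So $u_k-\zeta(u')$ has the same sign and the order of the same monomial on both curves.

Applying this to the walls of a cell decomposition, and using $(a_{k-1})$ for the base cells, we obtain $(a_k)$. Both curves then lie eventually in one of the sets on which (5) holds, and this gives $(b_k)$. □

**The model problem.** Assume (M), and let the problem be regular and analytic. Let $I$ be an index set with $S_I\ne\emptyset$, and let $J$ be its complement. For $j\in J$ write $y_j(x)=-f_j(x)$, and define

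$$K(z)=\{x\in\Omega_\epsilon\mid f_I(x)=z,\ \ y_j(x)\ge\delta\text{ for }j\in J\}.$$

This set is compact, and by (H3) it is nonempty for small $z$. Fix $\Delta>\delta$ such that $y_j\le\Delta$ on $\Omega_\epsilon$. On $K(z)$, the function $F_r$ differs by a constant from

$$f_0(x)-\sum_{j\in J}\beta_j\int_\delta^{y_j(x)}g(a_jy/r)\,dy.\tag{6}$$

The model replaces $g$ by $\tilde g$ and frees the parameters. For $p=(\tau,b,\alpha)\in\mathcal P_I=\mathbb R^I\times(0,\infty)^J\times(0,\infty)^J$, set

$$X(p,r)=\operatorname*{argmin}_{x\in K(r\tau)}\Big\{f_0(x)-\sum_{j\in J}b_j\int_\delta^{y_j(x)}\tilde g(\alpha_jy/r)\,dy\Big\}.\tag{7}$$

This is a tame family. To $(\beta,a)$ we associate the set $I$ of Lemma 3.2 and the point $p^*=(\tau^*,\beta_J,a_J)$. Although $\tau^*$ is not a free parameter, it is almost always in general position.

**Lemma 5.3** *For each $I$ let $\mathcal N_I\subset\mathcal P_I$ be thin. Then $p^*\notin\mathcal N_I$ for almost all admissible $(\beta,a)$.*

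*Proof.* Let $\hat\mu(\tau)$ be the maximizer of $\mu^T\tau$ on $M_I$, defined where it is unique. This is a tame function. By Lemma 3.2(ii), almost every $(\beta,a)$ with $p^*\in\mathcal N_I$ lies in the image of $\mathcal N_I\times(0,\infty)^I$ under the map which sends $(\tau,b,\alpha,a_I)$ to

$$\beta_i=\hat\mu_i(\tau)/\theta'(a_i\tau_i)\ \ (i\in I),\qquad\beta_J=b,\qquad a=(a_I,\alpha).$$

The part of $\mathcal N_I\times(0,\infty)^I$ where this map is defined is a countable union of $C^1$ cells of dimension less than $2m$, on which $\hat\mu$ is $C^1$. The map is locally Lipschitz on each cell, so its image has measure zero. □

Let $Z$ be the set of pairs $(p,r)$ for which $y=(y_j)_{j\in J}$ is not constant on $X(p,r)$. By Fact 2.2 it has empty interior. By Lemma 5.3, the conclusions of Lemma 4.1 hold at $p^*$ for almost all admissible $(\beta,a)$. Fix such parameters, and define

$$S^*=\lim_{r\to0}X(p^*,r).\tag{8}$$

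Let $\nu>0$. There are $\eta,r_0>0$ such that, for $r<r_0$ and $p$ in the set

$$\mathcal B=\{p\mid\ |\tau-\tau^*|\le\eta,\ \ |\log(b_j/\beta_j)|\le\eta,\ \ |\log(\alpha_j/a_j)|\le\eta\ \text{ for }j\in J\},$$

the vector $y$ is constant on $X(p,r)$ and $d_H(X(p,r),S^*)\le\nu$. Each of these sets $X(p,r)$ is then a fiber

$$[x]=\{x'\mid f_i(x')=f_i(x),\ i=0,\dots,m\}.$$

Choose $0<s_0<\dots<s_N$ with $s_{l+1}\le e^\eta s_l$, such that $(s_0,s_N)$ contains all the intervals $[a_j\delta,a_j\Delta]$ and the conclusion of Lemma 5.1 holds for these numbers. Given a positive vector $\xi=(\xi_0,\dots,\xi_N)$, define step functions by $\xi^+(s)=\xi_l$ and $\xi^-(s)=\xi_{l+1}$ for $s\in[s_l,s_{l+1})$.

We call $x\in K(r\tau)$ *$\xi$-stable* if for every $x'\in K(r\tau)$, with $y_j=y_j(x)$ and $y_j'=y_j(x')$,

$$f_0(x')-f_0(x)+\sum_{j:\,y'_j<y_j}\beta_j\int_{y_j'}^{y_j}\xi^+(a_jy)\,dy-\sum_{j:\,y'_j>y_j}\beta_j\int_{y_j}^{y'_j}\xi^-(a_jy)\,dy\ \ge\ 0.\tag{9}$$

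This condition is subanalytic in $(x,\tau,r,\xi)$. The next lemma is the central step: when $\xi$ is close to the reference tail, a stable point is an exact global minimizer of a nearby model.

**Lemma 5.4** *Let $r<r_0$, $|\tau-\tau^*|\le\eta$, and $e^{-\eta}\le\xi_l/\tilde g(s_l/r)\le e^\eta$ for all $l$. If $x\in K(r\tau)$ is $\xi$-stable, then $[x]=X(p,r)$ for some $p\in\mathcal B$.*

*Proof.* For $\lambda\in[-1,1]^J$ let $p(\lambda)=(\tau,b,\alpha)$, with $b_j=\beta_je^{\eta\lambda_j}$ and $\alpha_j=a_je^{-\eta\lambda_j}$. Since $\tilde g$ is nonincreasing and $s_{l+1}\le e^\eta s_l$, we have for $y\in[\delta,\Delta]$

$$\begin{aligned}b_j\tilde g(\alpha_jy/r)&\ge\beta_j\xi^+(a_jy)&&\text{if }\lambda_j=1,\\ b_j\tilde g(\alpha_jy/r)&\le\beta_j\xi^-(a_jy)&&\text{if }\lambda_j=-1.\end{aligned}\tag{10}$$

Let $\hat y(\lambda)$ be the value of $y$ on $X(p(\lambda),r)$. It is continuous in $\lambda$, because it is unique and the compact set $K(r\tau)$ does not depend on $\lambda$. By Brouwer's theorem, some $\lambda$ equals the projection of $\lambda+y(x)-\hat y(\lambda)$ onto $[-1,1]^J$. For this $\lambda$,

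$$\hat y_j(\lambda)<y_j(x)\ \Rightarrow\ \lambda_j=1,\qquad\hat y_j(\lambda)>y_j(x)\ \Rightarrow\ \lambda_j=-1 .$$

Take $x'\in X(p(\lambda),r)$. By (10), the objective of (7) at $x'$ minus its value at $x$ is at least the left-hand side of (9), which is nonnegative. Hence $x\in X(p(\lambda),r)$, and this set is a fiber. □

We can now prove the main result.

**Theorem 5.5** *Let $\theta$ be a penalty function with $\theta'$ positive and Lipschitz. The following are equivalent.*

*(i) Condition (M) holds.*

*(ii) For every regular problem with analytic data and almost all admissible $(\beta,a)$, $S_r$ converges as $r\to0^+$ to a set on which all the $f_i$ are constant.*

*(iii) For every regular problem with polynomial data and almost all admissible $(\beta,a)$, $S_r$ converges as $r\to0^+$.*

*When they hold, the limit is given by (8) for almost all admissible $(\beta,a)$.*

*Proof.* **(i) implies (ii).** We keep the notation above. Choose a finite set $C$ with $d_H(C,S^*)\le\nu$. Let $\mathcal A$ be the set of pairs $(r,\xi)$ such that $d_H([x],C)\le2\nu$ whenever $|\tau-\tau^*|\le\eta$ and $x\in K(r\tau)$ is $\xi$-stable. This set is subanalytic.

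By Lemma 5.4, $\mathcal A$ satisfies the hypothesis of Lemma 5.2 with $\tilde\xi_l(r)=\tilde g(s_l/r)$. Therefore $(r,\xi(r))\in\mathcal A$ for small $r$, where $\xi_l(r)=g(s_l/r)$.

Let $r$ be small and $x\in S_r$. By Lemma 3.2, $x\in K(r\tau)$ for some $\tau$ with $|\tau-\tau^*|\le\eta$. For $\xi=\xi(r)$ we have $\xi^-(s)\le g(s/r)\le\xi^+(s)$. By (6), the left-hand side of (9) is then at least $F_r(x')-F_r(x)\ge0$. So $x$ is $\xi(r)$-stable, and $d_H([x],S^*)\le3\nu$.

Since $S_r$ is a union of fibers, $d_H(S_r,S^*)\le3\nu$. As $\nu$ was arbitrary, $S_r\to S^*$. The $f_i$ are constant on $S^*$ because it is a limit of fibers.

**(ii) implies (iii)** trivially.

**(iii) implies (i).** Suppose that (M) fails. Then there are a monomial $\pi_s(r)$ of the form (4), numbers $0<c_1<c_2$, and a set $\Sigma\subset(0,\infty)^N$ of positive measure such that

$$\liminf_{r\to0}\pi_s(r)<c_1<c_2<\limsup_{r\to0}\pi_s(r)\qquad\text{for }s\in\Sigma .$$

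We build a problem whose minimizers compare $\pi_s(r)$ with a constant. Choose $\bar\beta>\max\{2,1/\theta'(0)\}$ such that $\bar\beta\theta'(t)=1$ has exactly one solution $\bar t$. This excludes only countably many values, and $\bar t<0$.

The variables are $(u,w,z)\in\mathbb R\times\mathbb R\times\mathbb R^N$. Write

$$Q(w,z)=w^{2n_0}\prod_{j=1}^N(z_j/w^2)^{2n_j}=Q_1/Q_2,$$

where $Q_1$ and $Q_2$ are monomials with even nonnegative exponents. Define

$$\begin{aligned}R&=\kappa\,(wz_1\cdots z_N)^4\,\big(Q_1-c_1c_2\,\bar t^{\,2n_0}Q_2\big),\\ f_0&=(u^2-1)^2-w+\tfrac12|z|^2+uR(w,z),\\ f_j&=w^2z_j-1\quad(j=1,\dots,N),\qquad f_{N+1}=w,\\ f_{N+2}&=u^{2k}+w^{2k}+\textstyle\sum_jz_j^{2k}-2.\end{aligned}$$

Here $2k>\deg(uR)$, and $\kappa>0$ is so small that $|uR|\le(|w|+f_{N+2}^+)/2$ everywhere. This is possible because $w$ divides $R$. Then

$$f_0+2f_{N+1}^++f_{N+2}^+\ge(u^2-1)^2+\tfrac12|z|^2+\tfrac12|w| .$$

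So $S=\{(\pm1,0,0)\}$, and all parameters with $\beta_{N+1}>2$ and $\beta_{N+2}>1$ are admissible. Only $f_{N+1}$ is active on $S$, with multiplier $1$, and the problem is regular.

Take $s=(a_1,\dots,a_N)\in\Sigma$, $\beta_{N+2}>1$ and $a_{N+2}>0$. Take $\beta_1,\dots,\beta_N$ and $a_{N+1}$ close to $1$, and $\beta_{N+1}$ close to $\bar\beta$. These parameters form a set of positive measure.

On $S_r$ we have $\beta_{N+1}\theta'(a_{N+1}w/r)\to1$. Hence $w/r$ is eventually as close to $\bar t$ as we wish, if the parameters are close enough to the stated values. Stationarity in $z_j$ gives

$$z_j(1+o(1))=-\mu_jw^2,\qquad\text{where }\mu_j=\beta_j\theta'\big(a_j(w^2z_j-1)/r\big)>0 .$$

Since $\theta'$ is Lipschitz, $|\mu_j-\beta_jg(s_j/r)|=O(w^2|z_j|/r)=O(r^3)\mu_j$. Thus $z_j/w^2\sim-\beta_jg(s_j/r)$. It follows that on $S_r$, for small $r$,

$$\frac{c_1}{c_2}<\frac{Q(w,z)}{\bar t^{\,2n_0}\,\pi_s(r)^2}<\frac{c_2}{c_1}.$$

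Hence $R<0$ on $S_r$ when $\pi_s(r)<c_1$, and $R>0$ on $S_r$ when $\pi_s(r)>c_2$. At a minimizer,

$$2uR=F_r(u,w,z)-F_r(-u,w,z)\le0 .$$

So $S_r$ tends to $\{(1,0,0)\}$ along one sequence $r\to0$ and to $\{(-1,0,0)\}$ along another, contradicting (iii). □

**Remarks.** Take a penalty with $g(t)=t^{-2}(2+\sin\log\log t)$ for large $t$. Its asymptotic average in the sense of [5] is the harmonic mean, as for the hyperbolic penalty, so the two have the same $\theta$-center. But $t^2g(t)$ has no limit, and (M) fails. Convergence for non-convex problems therefore depends on features of $\theta$ which this average does not record.

Analytic data cannot be replaced by $C^\infty$ data in (ii), for any $\theta$. It is enough to repeat the last construction with $N=0$, $k=2$ and $R(w)=\kappa e^{-1/w^2}\sin\log|w|$.

The exceptional set of parameters in (ii) cannot be removed. If we minimize $(x^2-1)^2$ subject to $x-2\le0$ and $-x-2\le0$, with equal parameters for both constraints, then $S_r$ is symmetric and tends to $\{-1,1\}$.

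## 6 The limit

By (8), the limit depends on $\theta$ only through $(I,\tau^*)$, which comes from minimizing the entropy, and through the reference tail. We now make this more explicit.

Let $V(r)$ and $T(r)$ be the minimum value and the set of minimizers of $f_0$ on $K(r\tau^*)$. By (H3) and compactness, $V(r)\to v$. By Lemma 4.1, $T(r)$ converges to a set $T\subset S$.

Let $W$ be the epigraphical limit, as $r\to0$, of the function equal to $(f_0-V(r))/\tilde g(1/r)$ on $K(r\tau^*)$ and to $+\infty$ elsewhere. This limit exists because the epigraphs form a tame family. The function $W$ is nonnegative, vanishes on $T$, and is infinite outside $S_I$.

**Theorem 6.1** *Let the problem be regular and analytic, let $\theta'$ be positive and Lipschitz, and assume (M). For almost all admissible $(\beta,a)$, the points of the limit $S^*$ minimize $E$ on $S$, and the following holds.*

*(i) Let the tail be of power type with exponent $q$, and let $\psi'(y)=-y^{-q}$. Then the points of $S^*$ minimize*
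$$W(x)+\sum_{j\in J}\beta_ja_j^{-q}\,\psi(-f_j(x)),\tag{11}$$
*and all the $f_i$ are constant on the set of minimizers of (11).*

*(ii) If the tail is of rapid type, then $S^*\subset T$. If also $J\ne\emptyset$, the points of $S^*$ minimize $\max_{j\in J}a_jf_j$ on $T$.*

*Proof.* The assertion on $E$ is Theorem 3.1.

(i) Take $p=p^*$ in (7), subtract $V(r)$ from the objective and divide by $\tilde g(1/r)$. We have $\tilde g(a_jy/r)/\tilde g(1/r)\to(a_jy)^{-q}$ uniformly on $[\delta,\Delta]$. So the resulting functions converge epigraphically to (11), up to a constant, and limits of their minimizers minimize (11).

The function (11) depends tamely on $p^*$. By Fact 2.2, the points $p^*$ for which $f_J$ is not constant on its minimizers form a tame set with empty interior. Lemma 5.3 excludes them. The remaining $f_i$ are constant on $S_I$.

(ii) Let $G(t)=\int_t^\infty\tilde g$. It decreases faster than every power, and $G(ct)/G(t)\to0$ for $c>1$. Up to a constant, the objective of (7) is $f_0+\Pi_r$, where

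$$\Pi_r(x)=\sum_{j\in J}\beta_j\frac r{a_j}G(a_jy_j(x)/r).$$

For $x_r\in X(p^*,r)$ and $x_r'\in T(r)$ we have

$$f_0(x_r)-V(r)+\Pi_r(x_r)\le\Pi_r(x'_r).\tag{12}$$

Thus $f_0(x_r)-V(r)$ decreases faster than every power of $r$. For fixed $\nu>0$, consider the infimum of $f_0-V(r)$ over the points of $K(r\tau^*)$ at distance at least $\nu$ from $T(r)$. It is a positive, possibly infinite, subanalytic function of $r$, so it exceeds some power of $r$ near $0$. Hence $\operatorname{dist}(x_r,T(r))\to0$, and $S^*\subset T$.

Finally, let $x_r\to x\in S^*$ and $x_r'\to x'\in T$. If $\max_{j\in J}a_jf_j(x')<\max_{j\in J}a_jf_j(x)$, then $\Pi_r(x_r')/\Pi_r(x_r)\to0$, contradicting (12). □

For the hyperbolic penalty, (11) is $W+\sum_{j\in J}\beta_ja_j^{-2}/|f_j|$. If the constraints separate the optimal solutions, its unique minimizer is the limit.

**An example.** In the convex theory of exponential tails, one goes on to minimize the second largest constraint value, and so on. This recursion can give the wrong point in a non-convex problem, even when all multipliers vanish.

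Minimize $z^2/2$ subject to $f_1=uz-1\le0$ and $f_2=u^2+z^2-3\le0$, with the softplus penalty and $\beta=a=(1,1)$. The lexicographic center of $S$ is $(u,z)=(0,0)$. Comparison with this point shows that minimizers have $z$ exponentially small and $u^2\le2+o(1)$. Minimizing in $z$ then gives

$$e^{2/r}\big(F_r-r\theta(-1/r)\big)=-\big(\tfrac12+o(1)\big)u^2+(1+o(1))\,r\,e^{(u^2-1)/r}.$$

Hence $S_r\to\{(\pm1,0)\}$, the set of optimal solutions at which $f_2=2f_1$.

**Convergence of the sequence.** Run the algorithm of [11] on (1), from initial parameters $(\beta^0,a)$. Under the hypotheses of that paper the weights stop growing [11, Theorem 3.5]. The proof given there does not use the equality of the initial parameters.

**Corollary 6.2** *Let the $f_i$ be analytic and $\theta'>0$. Assume either that $\theta$ is tame, or that the problem is regular, $\theta'$ is Lipschitz and (M) holds. For almost all $(\beta^0,a)$, the values $f_i(x^k)$ converge in every run in which the weights stop growing. If $(f_1,\dots,f_m)$ is injective on $S$, then in every such run $(x^k)$ converges to an optimal solution.*

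*Proof.* The final weights are $2^l\beta^0$ for some $l$, and they belong to $B$ by the remark in Sect. 2. The boundary of the convex set $B$ has measure zero, and so do the exceptional sets of Theorems 4.2 and 5.5. For almost all $(\beta^0,a)$, every pair $(2^l\beta^0,a)$ avoids these sets. Then $\operatorname{dist}(x^k,S^*)\to0$, and the $f_i$ are constant on $S^*$. □

Injectivity can always be obtained by adding a redundant bound on each variable, inactive on the feasible set. This preserves (H1)–(H4).

The necessity of (M) concerns the whole trajectory $r\to0^+$, rather than the particular values $r=2^{-k}$. For problems which are not regular, Theorem 4.2 gives a sufficient condition on $\theta$, and we have not determined the exact one.
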